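# On Separability of Population Risks, and Sharp Burn-in Exponents for Generalized Linear Models with Sub-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Niculescu-Mizil and Ravikumar derived $\ell_\infty$ rates for M-estimators from conditions on the *sample* loss. With random features, these conditions can fail until $n$ is quadratic in the number of active parameters, even when the population risk is exactly quadratic.

We show that it suffices to impose the conditions on the *population* risk. The sample size needed for this transfer is of order $p^{4/3}$, up to logarithms, without regularization. With $\ell_1$ regularization it is of order $s^{3/2}+s\log(np)$, at fixed confidence and sparsity $s\ge\log(np)$.

The results cover canonical generalized linear models with a correctly specified mean, bounded second and third cumulant derivatives, nondegenerate light-tailed noise and a well-conditioned Hessian. These include linear and logistic regression. The features are sub-Gaussian, with arbitrary dependence between coordinates. Neither exponent can be lowered over this class. In particular, for tuning parameters $\lambda$ in the usual range, the worst-case $\ell_\infty$ error of the Lasso over isotropic sub-Gaussian designs is of order $\lambda(1+s^{3/2}/n)$.

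## 1 Introduction

How many samples does a discriminative model need before all its coefficients are estimated at the rate $\sqrt{\log p/n}$? Prasad, Niculescu-Mizil and Ravikumar [13] study this burn-in through *local separability*, an $\ell_\infty$ bound on the Taylor remainder of the gradient of the loss. Their Theorem 1 treats unregularized M-estimators. Their Theorem 2 treats $\ell_1$-regularized ones under irrepresentability. For logistic regression with $s$ active features, they obtain a burn-in of order $s^2\log p$.

All their hypotheses concern the sample loss. For a generative exponential family this costs nothing, because the sample loss and the population risk differ by a linear function. For a discriminative model the Hessian is random. Even for least squares with standard Gaussian features, a row of the sample irrepresentability matrix has $\ell_1$ norm of order $s/\sqrt n$. The hypothesis therefore fails when $n\ll s^2$.

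We determine how much of this cost is real. We show that a discriminative M-estimator is exactly the M-estimator for the population risk plus a linear term, and we bound that term coordinate by coordinate. Under the assumptions of Section 2, this gives three results.

- Without regularization, population separability gives the $\ell_\infty$ rate once $n\gtrsim p^{4/3}$, up to logarithms (Theorem 1).
- With $\ell_1$ regularization, the population conditions give the $\ell_\infty$ rate once $n\gtrsim s^{3/2}+s\log(np)$ (Theorem 2). No minimum signal strength is needed. Irrepresentability can be replaced by a bound on the full inverse Hessian.
- Both exponents are sharp over the class (Theorem 3).

A risk that is itself poorly separable can still force a larger sample size. Our results isolate the additional cost of sampling the features.

**Related work.** Sup-norm and support recovery bounds for general designs [8, 9, 16] use sample-level conditions or entrywise concentration of the Hessian. With random features, both lead to sample sizes quadratic in $s$. The passage from population to sample conditions in [14] uses a cubic sample size.

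For linear regression with *Gaussian* designs, nearly linear sample sizes suffice [1, 5, 17]. Bellec and Zhang [1] also found a threshold at $s\approx n^{2/3}$, beyond which the de-biased Lasso can need a degrees-of-freedom adjustment. Their analysis is Gaussian. Our lower bound shows that, without Gaussianity, the same exponent governs the $\ell_\infty$ error of the Lasso itself, even with identity covariance.

For unregularized Z-estimators, Lin et al. [7] obtain an expansion with a population bias term when $n\gtrsim p^{3/2}$, up to logarithms. Theorem 1 goes below this scale for our class. Higher-order bias corrections [2] change the estimator, whereas we study the M-estimator itself. To our knowledge, the two sharp exponents are new.

Our proofs borrow several ideas. The deterministic step follows [13] and the primal-dual witness method [17]. Comparing the Lasso with a population-Hessian surrogate goes back at least to [5]. Our Gaussian coupling adapts the martingale embedding method of Eldan, Mikulincer and Zhai [4]. The new step is to make the surrogate *independent of the design* while keeping it close to the estimator.

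## 2 Background and Setup

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(x,y)\in\mathbb R^p\times\mathbb R$. Write $P_n$ and $P$ for sample and population averages. The loss and the risk are
$$\mathcal L_n(\theta)=P_n\big[b(\langle x,\theta\rangle)-y\langle x,\theta\rangle\big],\qquad \mathcal L(\theta)=\mathbb E\,\mathcal L_n(\theta).$$
Least squares has $b(t)=t^2/2$, and logistic regression has $b(t)=\log(1+e^t)$. Fix $K\ge1$.

**Assumption 1.** $\|\langle x,u\rangle\|_{\psi_2}\le K\|u\|_2$ for all $u$.

**Assumption 2.** $b\in C^3$, $0\le b''\le K$, $|b'''|\le K$, and $H:=\nabla^2\mathcal L(\theta^*)\succeq I/K$.

**Assumption 3.** The noise $\varepsilon=y-b'(\langle x,\theta^*\rangle)$ satisfies $\mathbb E[\varepsilon\mid x]=0$ and $V:=\mathbb E[\varepsilon^2xx^T]\succeq I/K$. In addition, one of the following holds:

- $|\varepsilon|\le K$;
- $\mathbb E[e^{\varepsilon^2/K^2}\mid x]\le2$ and $\mathbb E[\varepsilon^2\mid x]\ge1/K$.

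For a well-specified logistic model, $V=H$ and $|\varepsilon|\le1$, so Assumption 3 follows from Assumption 2.

**Notation.** Put $\Lambda=\log(np)$ and $W=\nabla\mathcal L_n(\theta^*)$. The constants $C,c$, and those in $\lesssim$, depend only on $K$. The constant $C_0$ in our hypotheses is chosen sufficiently large in terms of $K$. For a matrix, $|||\cdot|||_\infty$ is the largest absolute row sum.

We fix sets $\operatorname{supp}(\theta^*)\subseteq S\subseteq A\subseteq[p]$, and write $\mathcal M(A)$ for the vectors supported on $A$. We also fix a set $\mathcal U$ of at most $2p$ unit vectors that includes the coordinate vectors.

## 3 Separability of the Population Risk

Since $\nabla\mathcal L(\theta^*)=0$, the population remainder is $R(\Delta)=\nabla\mathcal L(\theta^*+\Delta)-H\Delta$. Define
$$\kappa=|||H_{AA}^{-1}|||_\infty,\qquad \mathcal C=\{\Delta\in\mathcal M(A):\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\}.$$

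**Definition 1.** For $\alpha>1$, the risk is *$(\alpha,\beta,\gamma)$-separable* if $\|R(\Delta)\|_\infty\le\|\Delta\|_\infty^\alpha/\beta$ for all $\Delta\in\mathcal C$ with $\|\Delta\|_\infty\le\gamma$.

When $A=S$, this is the definition of [13] with $\mathcal L$ in place of $\mathcal L_n$. The sample and population problems are linked by
$$\xi(\theta):=\nabla\mathcal L_n(\theta)-W-\nabla\mathcal L(\theta)=(P_n-P)\Big[x\big(b'(\langle x,\theta\rangle)-b'(\langle x,\theta^*\rangle)\big)\Big].\tag{1}$$
At any point $\hat\theta$, the loss $\mathcal L_n$ has the same gradient as the tilted risk
$$\theta\mapsto\mathcal L(\theta)+\langle W+\xi(\hat\theta),\theta\rangle.\tag{2}$$
By convexity, an M-estimator for $\mathcal L_n$ is also an M-estimator for (2). The task is to bound $\xi(\hat\theta)$.

Uniform convergence gives order $s/n$, up to logarithms, which again requires $n\gtrsim s^2$. To do better, note that the function $\xi$ involves only the features. To first order, $\hat\theta$ is determined by $W$, whose conditional law depends only weakly on the features. We exploit this by coupling $W$ to a Gaussian vector that is independent of them.

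## 4 $\ell_\infty$-rates in the Low-Dimensional Setting

In this section $S=A=[p]$ and $m=\max(p,\Lambda)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $n\ge C_0m^{4/3}\Lambda^2$. With probability at least $1-2/(np)$, the loss $\mathcal L_n$ has a minimizer, and every minimizer $\hat\theta$ satisfies the following.*

*(a) Without any separability assumption,*
$$\max_{u\in\mathcal U}|\langle u,\xi(\hat\theta)\rangle|\le C\sqrt{\frac\Lambda n}\left(\sqrt{\frac mn}+\frac{m^2\Lambda^3}{n^{3/2}}\right).$$

*(b) Let $w_n=C\sqrt{\Lambda/n}$. If the risk is $(\alpha,\beta,\gamma)$-separable and*
$$w_n\le\min\Big\{\frac\gamma{2\kappa},\ \Big(\frac1{2\kappa}\Big)^{\frac\alpha{\alpha-1}}\beta^{\frac1{\alpha-1}}\Big\},$$
*then $\|\hat\theta-\theta^*\|_\infty\le2\kappa w_n$.*

Part (b) has the form of Theorem 1 of [13], but $\kappa,\alpha,\beta,\gamma$ are now population quantities.

## 5 High-Dimensional Setting

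We now consider the regularized objective
$$F(\theta)=\mathcal L_n(\theta)+\lambda\|\theta\|_1.$$
Let $s\ge\max(|S|,\Lambda)$, and let $q\in[2,\Lambda]$ be a confidence parameter. We take
$$C_0\sqrt{\Lambda/n}\le\lambda\le\frac1{C_0\sqrt s}.\tag{3}$$
This range is nonempty exactly when $n\ge C_0^4s\Lambda$.

**Theorem 2.** *Suppose Assumptions 1–3 and (3) hold. With probability at least $1-2e^{-q}$, the objective $F$ has minimizers over $\mathcal M(A)$ and over $\mathbb R^p$, and the following hold.*

*(a) Every minimizer $\tilde\theta$ of $F$ over $\mathcal M(A)$ satisfies*
$$\max_{u\in\mathcal U}|\langle u,\xi(\tilde\theta)\rangle|\le C\lambda\left(\frac{qs^{3/2}}n+\sqrt{\frac{s\Lambda}n}\right).$$

*(b) Suppose the risk is $(\alpha,\beta,\gamma)$-separable and $|||H_{A^cA}H_{AA}^{-1}|||_\infty\le1-\psi$ for some $\psi\in(0,1]$. Suppose also that*
$$n\ge\frac{C_0qs^{3/2}}\psi,\qquad\lambda\ge\frac{C_0}\psi\sqrt{\frac\Lambda n},\qquad3\kappa\lambda\le\gamma,\qquad(3\kappa\lambda)^\alpha\le\frac{\beta\psi\lambda}8.$$
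*Then every minimizer $\hat\theta$ of $F$ over $\mathbb R^p$ satisfies*
$$\operatorname{supp}(\hat\theta)\subseteq A,\qquad\|\hat\theta-\theta^*\|_\infty\le\tfrac54\kappa\lambda.$$

The choice $A=S$ gives the population version of Theorem 2 of [13]. With $A=[p]$, the irrepresentability condition is empty and we may take $\psi=1$.

### 5.1 Linear regression

For least squares, $H=\Sigma:=\mathbb Exx^T$ and $R=0$, so $\beta=\gamma=\infty$.

**Corollary 1.** *Consider the Lasso $\hat\theta$ under Assumptions 1–3 and (3). Each statement below holds with probability at least $1-2e^{-q}$.*

*(a) $\|\hat\theta-\theta^*\|_\infty\le\lambda|||\Sigma^{-1}|||_\infty+C\lambda(1+qs^{3/2}/n)$.*

*(b) Suppose $|||\Sigma_{S^cS}\Sigma_{SS}^{-1}|||_\infty\le1-\psi$, $\lambda\ge C_0\psi^{-1}\sqrt{\Lambda/n}$ and $n\ge C_0qs^{3/2}/\psi$. Then $\operatorname{supp}(\hat\theta)\subseteq S$ and $\|\hat\theta-\theta^*\|_\infty\le\frac54\lambda|||\Sigma_{SS}^{-1}|||_\infty$.*

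*(c) The de-biased estimator $\hat\theta^d=\hat\theta-\Sigma^{-1}\nabla\mathcal L_n(\hat\theta)$ satisfies*
$$\|\hat\theta^d-\theta^*+\Sigma^{-1}W\|_\infty\le C\lambda\big(qs^{3/2}/n+\sqrt{s\Lambda/n}\big).$$

For $\lambda\asymp\sqrt{\Lambda/n}$, the remainder in (c) is $o_P(n^{-1/2})$ when $s^{3/2}\sqrt\Lambda+s\Lambda^2=o(n)$. This uses the true $\Sigma$, but needs neither Gaussianity nor sample splitting.

### 5.2 Logistic regression

Define
$$\omega=\|\theta^*\|_\infty+\max_j\big\|\mathbb E[x_j\mid x_{-j}]\big\|_{L^2}.$$

**Lemma 1.** *Under Assumption 1, and for $s\ge|S|$, the risk of a well-specified logistic model is*

*(a) $(2,\beta,\infty)$-separable with $1/\beta=C(\sqrt s+s\omega)$;*

*(b) $(2,\beta,\gamma)$-separable with $1/\beta=C(s\|\theta^*\|_2+s^{3/2}\gamma)$, for every $\gamma>0$.*

**Corollary 2.** *Consider a logistic model satisfying Assumptions 1–3, with $\kappa\le K$.*

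*(a) Suppose the irrepresentability condition of Theorem 2(b) holds with $\psi\ge1/K$, and let $\lambda=C_0K\sqrt{\Lambda/n}$. If*
$$n\ge C\min\Big\{qs^{3/2}+s\Lambda+\omega^2s^2\Lambda,\ \ \big(s^{3/2}+\|\theta^*\|_2^2s^2\big)\Lambda\Big\},$$
*then $\operatorname{supp}(\hat\theta)\subseteq A$ and $\|\hat\theta-\theta^*\|_\infty\lesssim\sqrt{\Lambda/n}$ with probability at least $1-2e^{-q}$.*

*(b) Let $S=A=[p]$. If $n\ge C(m^{4/3}\Lambda^2+\omega^2p^2\Lambda)$, the unregularized estimator has the same rate with probability at least $1-2/(np)$.*

If $\omega$ and $\|\theta^*\|_2$ are both of constant order, (a) returns the quadratic burn-in of [13]. It improves on that burn-in when $s$ is large and either quantity is small.

For example, take equally likely isotropic Gaussian classes $N(\pm\mu,I)$, where $\mu$ has $s\ge\Lambda$ nonzero entries, each $\pm s^{-1/2}$. Then $n\gtrsim qs^{3/2}+s\Lambda$ suffices. Arguments specific to this design may give more.

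## 6 Sharpness of the Exponents

**Theorem 3.** *There are models satisfying Assumptions 1–3, with an absolute constant $K$, that have the following properties.*

*(a) Let $p>s$, let $n\le s^{3/2}/C_0$, and let $\lambda$ satisfy (3). There is an $s$-sparse linear model with $\Sigma=I$ and independent $N(0,1)$ noise, and an index $j\notin\operatorname{supp}(\theta^*)$, such that with probability at least $1-1/(np)$ the Lasso solution is unique and*
$$\hat\theta_j\ge\frac{\lambda s^{3/2}}{2n}.$$

*(b) Let $p\ge\Lambda$ and $n\ge C_0p\Lambda$. There is a model with $H=2I$ and a $(2,c/\sqrt p,\infty)$-separable risk whose unregularized estimator satisfies*
$$\mathbb E\min\{\|\hat\theta-\theta^*\|_\infty,1\}\ge c\,\frac{p^2}{n^2}-C\,\frac{\sqrt{p\Lambda}}n.$$

In (a), $\kappa=\psi=1$ and $R=0$. Thus the condition $n\gtrsim s^{3/2}$ in Theorem 2 is necessary up to a constant at fixed confidence. The term $\lambda s^{3/2}/n$ in Corollary 1(a) is attained as well.

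In (b), the separability requirement of Theorem 1 holds. Its conclusion nevertheless fails when $n=o(p^{4/3}\Lambda^{-1/3})$. This example uses a specially chosen $b$ and heteroskedastic noise. We do not claim that either exponent is sharp within the logistic family alone.

## 7 Conclusion

Under Assumptions 1–3, the $\ell_\infty$ burn-in of a discriminative M-estimator is controlled by two separate requirements. One is separability of the population risk, as for a generative model. The other comes from sampling the features. Its worst-case exponent is $4/3$ without regularization and $3/2$ with $\ell_1$ regularization.

## A Proof of Theorem 1

The argument has three parts:

- Coupling the score to a Gaussian vector independent of the design (Lemma 3).
- Expanding $\xi(\hat\theta)$ around a surrogate built from that vector.
- Applying a deterministic bound to the tilted risk (Lemma 5).

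The lemmas are stated so that they also serve Theorem 2. In Lemmas 2–4, $s\ge\Lambda$ and $n\ge C_0s\Lambda$. Write $X=(x_1,\dots,x_n)$.

We write "w.h.p." for probability at least $1-C(np)^{-4}$. Adjusting constants allows union bounds over $O(np)$ of the concentration events below. Standard sub-Gaussian estimates and net arguments are as in [15].

Assumptions 1–3 give
$$V\preceq CI,\qquad\nabla^2\mathcal L\preceq CI,\qquad\|\nabla^2\mathcal L(\theta)-H\|_{\rm op}\lesssim\|\theta-\theta^*\|_2.$$
Fix $r_0=r_0(K)\in(0,1]$ such that $\nabla^2\mathcal L\succeq I/(2K)$ on $\mathcal B=\{\theta:\|\theta-\theta^*\|_2\le r_0\}$.

**Lemma 2.** *Let $w_0,w_1,w_2$ be fixed unit vectors and $1\le t\lesssim s$. If $|f(x)|\lesssim|\langle x,w_1\rangle\langle x,w_2\rangle|$, then $|(P_n-P)f|\lesssim\sqrt{t/n}$ except with probability $2e^{-t}$.*

*The same holds if $|f(x)|\lesssim|\langle x,w_0\rangle\langle x,w_1\rangle\langle x,w_2\rangle|$, on the event $\max_i|\langle x_i,w_0\rangle|\le C\sqrt\Lambda$, which holds w.h.p.*

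*Proof.* The first claim is Bernstein's inequality. For the second, set $f$ to zero where $|\langle x,w_0\rangle|>C\sqrt\Lambda$. This changes its mean by at most $1/n$. For $k\ge2$, the truncated function has $k$-th absolute moment at most $C^kk!\,\Lambda^{(k-2)/2}$. Bernstein's inequality gives a deviation of order $\sqrt{t/n}+\sqrt\Lambda\,t/n\lesssim\sqrt{t/n}$. $\square$

We use $t=C\Lambda$ for fixed directions. With $t=Cs$ and $1/4$-nets, the lemma bounds linear and quadratic forms uniformly over $e^{O(s)}$ fixed subspaces of dimension $O(s)$.

Since $\varepsilon\langle x,u\rangle$ is centered and sub-exponential, we also have, w.h.p., for a fixed set $T$ with $|T|\lesssim s$,
$$\max_{u\in\mathcal U}|\langle u,W\rangle|\lesssim\sqrt{\Lambda/n},\qquad\|W_T\|_2\lesssim\sqrt{s/n}.\tag{4}$$
The same bounds hold for $G\sim N(0,V/n)$.

**Lemma 3.** *Fix $T$ with $|T|\lesssim s$, and let $2\le q\le\Lambda$. The data can be realized jointly with $G\sim N(0,V/n)$ so that $G$ is independent of $X$ and*
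$$\|W_T-G_T\|_2\lesssim qs\sqrt\Lambda/n$$
*with probability at least $1-e^{-q}-C(np)^{-4}$.*

*Proof.* **Embedding the noise.** We use Skorokhod's representation of a centered law as a mixture of centered two-point laws [3]. Given $x$, let $\nu_-$ and $\nu_+$ be the restrictions to $(0,\infty)$ of the laws of $-\varepsilon$ and $\varepsilon$. Draw $(U^-,U^+)$ from
$$\frac{(u+v)\,\nu_-(du)\,\nu_+(dv)}{\mathbb E[\varepsilon_+\mid x]},$$
putting the remaining mass $\mathbb P(\varepsilon=0\mid x)$ at $(0,0)$. The centered laws on $\{-U^-,U^+\}$ then mix to the conditional law of $\varepsilon$.

The width $D=U^-+U^+$ has sub-Gaussian norm $O(1)$. In the bounded case, $D\le2K$. In the other case, Hölder's inequality gives $\mathbb E[\varepsilon_+\mid x]\ge c$, and the displayed formula gives $\mathbb E[e^{cD^2}\mid x]\le C$.

Take independent Brownian motions $B_i$. Let $\tau_i$ be the exit time of $B_i$ from the unit-length interval $(-U_i^-/D_i,U_i^+/D_i)$, with $\tau_i=0$ if $D_i=0$. Set $\varepsilon_i=D_iB_i(\tau_i)$. This produces data with the correct law. We use the Brownian filtration, with all $(x_i,U_i^\pm)$ known at time zero.

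Put $f_t=e^{-\pi^2t/2}$. For Brownian motion started at $z\in(0,1)$, the probability of remaining in $(0,1)$ until time $t$ lies between $z(1-z)f_t$ and $Cf_t$. The lower bound follows from the martingale $f_t^{-1}\sin(\pi B_t)$. The upper bound follows from the sine series of the survival probability.

Define
$$a_i=D_i(x_i)_T,\qquad\Gamma_t=\frac1n\sum_i\mathbf 1\{\tau_i>t\}a_ia_i^T,\qquad\bar\Gamma_t=\mathbb E\Gamma_t.$$
Given $(x,U^\pm)$, both $\varepsilon^2$ and $D^2\tau$ have mean $U^-U^+$. Therefore
$$\bar\Gamma_t\succeq f_tV_{TT}\succeq f_tI/K,\qquad\int_0^\infty\bar\Gamma_t\,dt=V_{TT}.\tag{5}$$
The upper survival bound gives $\operatorname{tr}\bar\Gamma_t\lesssim sf_t$ and $\mathbb E[\|a_1\|_2^4\mathbf 1\{\tau_1>t\}]\lesssim s^2f_t$.

**Constructing $G$.** The martingale $M_t=n^{-1/2}\sum_ia_iB_i(t\wedge\tau_i)$ has quadratic variation $\Gamma_t\,dt$ and limit $-\sqrt nW_T$. Add an independent $|T|$-dimensional Brownian motion $B'$ to the filtration, and set
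$$d\tilde B_t=(\Gamma_t^\dagger)^{1/2}dM_t+(I-\Gamma_t\Gamma_t^\dagger)\,dB'_t,$$
where $\dagger$ denotes the pseudoinverse. By Lévy's characterization, $\tilde B$ is a Brownian motion in this filtration. In particular, it is independent of $X$. Moreover $dM_t=\Gamma_t^{1/2}d\tilde B_t$.

Define
$$G_T=-n^{-1/2}\int_0^\infty\bar\Gamma_t^{1/2}d\tilde B_t.$$
The integrand is deterministic, so $G_T\sim N(0,V_{TT}/n)$ is independent of $X$. Draw the other coordinates of $G$ from their conditional Gaussian law, using fresh randomness.

**Bounding the distance.** For independent centered Hilbert-space vectors $Y_i$, the Rosenthal–Pinelis inequality [12] states that
$$\Big\|\sum_iY_i\Big\|_{L^q}\lesssim\sqrt q\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{1/2}+q\Big\|\max_i\|Y_i\|\Big\|_{L^q}.$$
Since $q\le\Lambda\le s$, we have $\|\max_i\|a_i\|_2^2\|_{L^q}\lesssim s\Lambda$. Thus $\|\Gamma_t-\bar\Gamma_t\|_F$ and $|\operatorname{tr}(\Gamma_t-\bar\Gamma_t)|$ both have $L^q$ norm at most
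$$C\big(s\sqrt{qf_t/n}+qs\Lambda/n\big).\tag{6}$$

Let $E_t=\Gamma_t^{1/2}-\bar\Gamma_t^{1/2}$. Take the inner product of the identity $\Gamma_t^{1/2}E_t+E_t\bar\Gamma_t^{1/2}=\Gamma_t-\bar\Gamma_t$ with $E_t$. By (5), this gives
$$\|E_t\|_F\le\sqrt{K/f_t}\,\|\Gamma_t-\bar\Gamma_t\|_F.$$
We also have $\|E_t\|_F^2\le\operatorname{tr}\Gamma_t+\operatorname{tr}\bar\Gamma_t$. Combining these two bounds with (6),
$$\big\|\|E_t\|_F\big\|_{L^q}^2\lesssim\begin{cases}\dfrac{qs^2}n+\dfrac{q^2s^2\Lambda^2}{n^2f_t},&f_t>q\Lambda/n,\\[2ex]\dfrac{qs\Lambda}n,&f_t\le q\Lambda/n.\end{cases}$$
With $t_0=C\Lambda$, the integral of this bound over $[0,t_0]$ is $O(qs^2\Lambda/n)$.

The dimension-free Burkholder–Davis–Gundy inequality [6] bounds the $L^q$ norm of a continuous martingale started at zero by $C\sqrt q$ times the $L^q$ norm of the square root of its total quadratic variation. Together with Minkowski's inequality, it gives
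$$\Big\|\int_0^{t_0}E_t\,d\tilde B_t\Big\|_{L^q}\lesssim qs\sqrt{\Lambda/n}.$$
W.h.p. all $\tau_i\le t_0$ and $\|\int_{t_0}^\infty\bar\Gamma_t^{1/2}d\tilde B_t\|_2\le1/n$. Apply Markov's inequality and divide by $\sqrt n$. $\square$

The next lemma is the usual truncation argument for restricted strong convexity [11].

**Lemma 4.** *Let $\theta^\circ\in\mathcal B$ be independent of $X$, and set*
$$\mathcal D_n(v)=\mathcal L_n(\theta^\circ+v)-\mathcal L_n(\theta^\circ)-\langle\nabla\mathcal L_n(\theta^\circ),v\rangle.$$
*There is $r_1=r_1(K)>0$ such that, w.h.p., $\mathcal D_n(v)\ge c\|v\|_2^2$ whenever $\|v\|_2\le r_1$ and $\|v\|_1\lesssim\sqrt s\|v\|_2$.*

*Proof.* Condition on $\theta^\circ$, and note that $\mathcal D_n$ does not involve the responses. Let $h(t)=\min\{|t|,(2M-|t|)_+\}^2$. For a unit vector $w$, Taylor's formula gives
$$\mathcal D_n(rw)\ge\frac{r^2}2\Big(P_n\big[b''(\langle x,\theta^\circ\rangle)h(\langle x,w\rangle)\big]-2KM^3r\Big).$$
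For a large enough constant $M$, the empirical average has expectation at least $1/(3K)$.

The function $h$ is bounded and Lipschitz, and $h(0)=0$. Symmetrization, contraction [10] and bounded differences therefore bound the deviation by $C\sqrt{s\Lambda/n}$, uniformly over $\|w\|_1\lesssim\sqrt s$. Choose $r_1$ small and $C_0$ large. $\square$

**Lemma 5.** *Let $\|g\|_\infty\le w$ with $w>0$. Suppose either $\lambda\ge2w$, or $\lambda=0$ and $S=A=[p]$. Suppose also that $4K\sqrt{|S|}(\lambda+w)<r_0$. Then $\mathcal L+\langle g,\cdot\rangle+\lambda\|\cdot\|_1$ has a unique minimizer $\theta^*+\Delta$ over $\mathcal M(A)$, and*
$$\Delta\in\mathcal C,\qquad\|\Delta\|_2\le4K\sqrt{|S|}(\lambda+w).$$
*If the risk is $(\alpha,\beta,\gamma)$-separable and $r=2\kappa(\lambda+w)$ satisfies $r\le\gamma$ and $r^\alpha\le\beta(\lambda+w)$, then $\|\Delta\|_\infty\le r$.*

*Proof.* For $t\in[0,1]$, let $\theta^*+\Delta_t$ minimize $\mathcal L+t(\langle g,\cdot\rangle+\lambda\|\cdot\|_1)$ over $\mathcal B\cap\mathcal M(A)$. Strong convexity makes $\Delta_t$ unique and continuous in $t$, with $\Delta_0=0$. Comparison with $\theta^*$ gives
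$$\frac{\|\Delta_t\|_2^2}{4K}\le t(\lambda+w)\|(\Delta_t)_S\|_1-t(\lambda-w)\|(\Delta_t)_{S^c}\|_1.$$
This proves the cone and $\ell_2$ bounds. The ball constraint is therefore inactive. By convexity, the point is the unique minimizer over $\mathcal M(A)$.

Stationarity reads $H_{AA}(\Delta_t)_A=-[tg+t\lambda z+R(\Delta_t)]_A$, with $\|z\|_\infty\le1$. If $t<1$ and $\|\Delta_t\|_\infty\le r$, it follows that
$$\|\Delta_t\|_\infty\le\kappa\big(t(\lambda+w)+r^\alpha/\beta\big)<r.$$
So the continuous path cannot reach norm $r$ before $t=1$. $\square$

*Proof of Theorem 1.* Apply the lemmas with $s=m$, $T=[p]$ and $q=\Lambda$. Put $\delta=\sqrt{m/n}$ and $\rho=\Lambda^{3/2}\delta^2$. Both are small when $C_0$ is large. We work on the coupling event and the w.h.p. events below.

**The surrogate.** Let $\Delta^\circ=-H^{-1}G$ and $\theta^\circ=\theta^*+\Delta^\circ$. Then $\|\Delta^\circ\|_2\lesssim\delta$ and $\|R(\Delta^\circ)\|_2\lesssim\delta^2$. Since $G$ is independent of $X$, Lemma 2 applies conditionally on $G$ and gives $\|\xi(\theta^\circ)\|_2\lesssim\delta^2$. Hence
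$$\|\nabla\mathcal L_n(\theta^\circ)\|_2=\|W-G+R(\Delta^\circ)+\xi(\theta^\circ)\|_2\lesssim\rho.$$
By Lemma 4, $\mathcal L_n>\mathcal L_n(\theta^\circ)$ on a sphere of radius $C\rho$ around $\theta^\circ$. By convexity, minimizers exist, and each has the form $\hat\theta=\theta^\circ+v$ with $\|v\|_2\lesssim\rho$.

**An identity.** Let $\Delta=\hat\theta-\theta^*$ and $H_n=\nabla^2\mathcal L_n(\theta^*)$. Define the sample remainder $R_n(\Delta)=\nabla\mathcal L_n(\theta^*+\Delta)-W-H_n\Delta$. W.h.p.,
$$\|H_n-H\|_{\rm op}\lesssim\delta,\qquad\|P_n[xx^T]\|_{\rm op}\lesssim1,\qquad\max_i\|x_i\|_2^2\lesssim m.$$
For $u\in\mathcal U$, put $\tilde u=H_n^{-1}Hu$ and $a=u-\tilde u=H_n^{-1}(H_n-H)u$. Then $\|a\|_2\lesssim\delta$. Using $W+H_n\Delta+R_n(\Delta)=0$, we obtain
$$\langle u,\xi(\hat\theta)\rangle=-\langle a,W\rangle+\langle\tilde u,R_n(\Delta)\rangle-\langle u,R(\Delta)\rangle.$$

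Let $H_{(i)}$ be $H_n$ with its $i$-th summand removed. It is independent of $x_i$, and $H_{(i)}\succeq I/(2K)$ w.h.p. The Sherman–Morrison formula gives, w.h.p.,
$$|\langle\tilde u,x_i\rangle|\le|u^THH_{(i)}^{-1}x_i|\lesssim\sqrt\Lambda.$$

Now expand both remainders around $\Delta^\circ$. Let
$$J_n=P_n\big[\big(b''(\langle x,\theta^\circ\rangle)-b''(\langle x,\theta^*\rangle)\big)xx^T\big],$$
and let $J$ be its population version. Since $|b'''|\le K$,
$$\begin{aligned}\langle u,\xi(\hat\theta)\rangle={}&-\langle a,W\rangle+\langle u-a,(R_n-R)(\Delta^\circ)\rangle-\langle a,R(\Delta^\circ)\rangle\\&+\big(u^T(J_n-J)-a^TJ_n\big)v+O(\sqrt\Lambda\rho^2).\end{aligned}$$

**The four terms.**

1. Given $X$, the vector $a$ is fixed and the $\varepsilon_i$ are independent, centered and sub-Gaussian. Thus $|\langle a,W\rangle|\lesssim\delta\sqrt{\Lambda/n}$.

2. Given $G$, Lemma 2 yields $|\langle u,(R_n-R)(\Delta^\circ)\rangle|\lesssim\delta^2\sqrt{\Lambda/n}$ and $\|(R_n-R)(\Delta^\circ)\|_2\lesssim\delta^3$. The second term is therefore $O(\delta^2\sqrt{\Lambda/n}+\delta^4)$.

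3. We have $\langle a,R(\Delta^\circ)\rangle=u^T(H_n-H)H^{-1}R(\Delta^\circ)+O(\delta^4)$. Given $G$, Lemma 2 bounds the first summand by $C\delta^2\sqrt{\Lambda/n}$.

4. We have $\|J\|_{\rm op}\lesssim\delta$, and Lemma 2 gives $\|J_n-J\|_{\rm op}\lesssim\delta^2$. The fourth term is $O(\delta^2\rho)$.

The total is $O(\delta\sqrt{\Lambda/n}+\Lambda^{7/2}\delta^4)$, which proves (a).

By (a) and (4), $\|W+\xi(\hat\theta)\|_\infty\le w_n$. Since $\hat\theta$ minimizes (2), Lemma 5 with $\lambda=0$ proves (b). $\square$

## B Proof of Theorem 2

*Proof.* There are four steps:

- Confining a Gaussian surrogate to a deterministic set $T$ of $O(s)$ coordinates.
- Coupling on $T$, and showing that the estimator is close to the surrogate.
- Transferring the bound on $\xi$ from the surrogate to the estimator.
- Constructing a primal-dual witness.

**Step 1.** For $g\in\mathbb R^p$, define
$$\theta^\circ(g)=\operatorname*{argmin}_{\theta\in\mathcal B\cap\mathcal M(A)}\ \mathcal L(\theta)+\langle g,\theta\rangle+\lambda\|\theta\|_1.$$
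By strong convexity, this map is $2K$-Lipschitz. Let $G\sim N(0,V/n)$ and $\theta^\circ=\theta^\circ(G)$.

W.h.p. $\|G\|_\infty\le\lambda/8$. On that event, Lemma 5 shows that the ball constraint is inactive and $\|\theta^\circ-\theta^*\|_2\lesssim\sqrt s\lambda$. Off that event the distance is at most $r_0$. Consequently the deterministic vector $\bar g=\mathbb E\nabla\mathcal L(\theta^\circ)$ satisfies $\|\bar g\|_2\lesssim\sqrt s\lambda$. The set
$$T=S\cup\{j\in A:|\bar g_j|>\lambda/4\}$$
is therefore deterministic and has $O(s)$ elements.

Each coordinate of $\nabla\mathcal L(\theta^\circ(g))$ is $C$-Lipschitz in $g$. Gaussian concentration gives $\|\nabla\mathcal L(\theta^\circ)-\bar g\|_\infty\le\lambda/8$ w.h.p. Hence
$$|\nabla_j\mathcal L(\theta^\circ)|\le3\lambda/8\qquad(j\in A\setminus T).\tag{7}$$
Stationarity gives $[\nabla\mathcal L(\theta^\circ)+G+\lambda z^\circ]_A=0$ for some $z^\circ\in\partial\|\theta^\circ\|_1$. By (7), $|z_j^\circ|\le1/2$ on $A\setminus T$. So $\theta^\circ$ is supported on $T$.

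**Step 2.** Couple $G$ with the data by Lemma 3, using this $T$. Then $\theta^\circ$ is independent of $X$. Applying Lemma 2 conditionally on $G$,
$$\max_{u\in\mathcal U}|\langle u,\xi(\theta^\circ)\rangle|\lesssim\lambda\sqrt{s\Lambda/n},\qquad\|\xi(\theta^\circ)_T\|_2\lesssim s\lambda/\sqrt n.\tag{8}$$
Define
$$\eta=\min\{q\sqrt s\lambda,1\}\sqrt{s/n}.$$
Lemma 3, (3), (4) and (8) give
$$\big\|[\nabla\mathcal L_n(\theta^\circ)+\lambda z^\circ]_T\big\|_2=\big\|[W-G+\xi(\theta^\circ)]_T\big\|_2\lesssim\eta.$$

For large $C_0$, both $\|W\|_\infty$ and $\|\xi(\theta^\circ)\|_\infty$ are at most $\lambda/8$. The first bound makes $F$ coercive, so its minimizers exist. Together with (7), the two bounds give $|\nabla_j\mathcal L_n(\theta^\circ)|\le5\lambda/8$ on $A\setminus T$. Thus, for every $v\in\mathcal M(A)$,
$$F(\theta^\circ+v)-F(\theta^\circ)\ge\mathcal D_n(v)-C\eta\|v\|_2+\tfrac38\lambda\|v_{T^c}\|_1.\tag{9}$$

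Take $v=\tilde\theta-\theta^\circ$. By convexity, the left side of (9) is nonpositive at $tv$ for every $t\in[0,1]$. Since $\mathcal D_n\ge0$, we get $\|v_{T^c}\|_1\lesssim(\eta/\lambda)\|v\|_2$. As $\eta/\lambda\le\sqrt{s/\Lambda}$, it follows that $\|v\|_1\lesssim\sqrt s\|v\|_2$.

If $\|v\|_2>r_1$, apply (9) and Lemma 4 to the multiple of $v$ with norm $r_1$. This gives $r_1\lesssim\eta$, which is false for large $C_0$. Hence Lemma 4 applies to $v$ itself, and
$$\|v\|_2\lesssim\eta,\qquad\|v_{T^c}\|_1\lesssim\eta^2/\lambda.\tag{10}$$

**Step 3.** Let $k=\lceil s/\Lambda\rceil$. Let $\mathcal V$ consist of the unit vectors supported either on $T$ or on at most $k$ coordinates. These lie in $e^{O(s)}$ fixed subspaces of dimension $O(s)$.

Split $v_{T^c}$ into blocks of $k$ coordinates, in decreasing order of magnitude. The block norms sum to at most $\|v_{T^c}\|_2+\|v_{T^c}\|_1/\sqrt k$. This is $O(\eta)$, by (10) and $\eta/\lambda\le\sqrt k$. Therefore any seminorm bounded by $M$ on $\mathcal V$ is at most $CM\eta$ at $v$.

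Conditionally on $G$, Lemma 2 gives the following w.h.p., uniformly over $u\in\mathcal U$ and $w\in\mathcal V$:
$$\Big|(P_n-P)\big[\langle u,x\rangle b''(\langle x,\theta^\circ\rangle)\langle x,w\rangle\big]\Big|\lesssim\sqrt{s/n},$$
$$\Big((P_n+P)\big[|\langle u,x\rangle|\langle x,w\rangle^2\big]\Big)^{1/2}\lesssim1.$$
Both left sides are seminorms in $w$. A Taylor expansion of (1) around $\theta^\circ$ now yields
$$|\langle u,\xi(\tilde\theta)-\xi(\theta^\circ)\rangle|\lesssim\eta\sqrt{s/n}+\eta^2\lesssim q\lambda s^{3/2}/n.$$
Together with (8), this proves (a).

**Step 4.** Let $g=W+\xi(\tilde\theta)$ and $\Delta=\tilde\theta-\theta^*$. The hypotheses of (b) and (3) imply $\sqrt{s\Lambda/n}\le\psi/C_0^2$. Part (a) and (4) then give $\|g\|_\infty\le\psi\lambda/8$.

The point $\tilde\theta$ minimizes $\mathcal L+\langle g,\cdot\rangle+\lambda\|\cdot\|_1$ over $\mathcal M(A)$. Lemma 5 gives $\Delta\in\mathcal C$ and $\|\Delta\|_\infty\le3\kappa\lambda$. Hence $\|R(\Delta)\|_\infty\le\psi\lambda/8$.

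Stationarity gives $\Delta_A=-H_{AA}^{-1}[\lambda z+g+R(\Delta)]_A$ with $\|z\|_\infty\le1$, so $\|\Delta\|_\infty\le\frac54\kappa\lambda$. Outside $A$,
$$\begin{aligned}\|\nabla_{A^c}\mathcal L_n(\tilde\theta)\|_\infty&=\|H_{A^cA}\Delta_A+[g+R(\Delta)]_{A^c}\|_\infty\\&\le(1-\psi)\lambda+(2-\psi)\frac{\psi\lambda}4\le\Big(1-\frac\psi2\Big)\lambda.\end{aligned}$$
Convexity now gives $F(\theta)\ge F(\tilde\theta)+\frac{\psi\lambda}2\|\theta_{A^c}\|_1$ for all $\theta$. Every global minimizer is therefore supported on $A$. It is then a restricted minimizer and obeys the bound just proved. $\square$

## C Proof of Corollary 1

*Proof.* Take $A=[p]$, and include the normalized rows of $\Sigma^{-1}$ in $\mathcal U$. Before normalization, these rows have norm at most $K$. By (1),
$$\hat\theta-\theta^*=\Sigma^{-1}\big(\nabla\mathcal L_n(\hat\theta)-W-\xi(\hat\theta)\big).$$
Stationarity gives $\|\nabla\mathcal L_n(\hat\theta)\|_\infty\le\lambda$. Parts (a) and (c) now follow from Theorem 2(a) and (4). Part (b) is Theorem 2(b) with $A=S$. $\square$

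## D Proof of Lemma 1

*Proof.* Let $r(t,w)=b'(t+w)-b'(t)-b''(t)w$. With $t=\langle x,\theta^*\rangle$ and $w=\langle x,\Delta\rangle$, we have $R_j(\Delta)=\mathbb E[x_jr(t,w)]$. On $\mathcal C$,
$$\|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|_\infty\le4s\|\Delta\|_\infty^2.\tag{11}$$

(a) The logistic $b$ has bounded third and fourth derivatives. Thus $|r|\lesssim w^2$, $|\partial_tr|\lesssim w^2$ and $|\partial_wr|\lesssim|w|$. Put $t'=t-x_j\theta_j^*$ and $w'=w-x_j\Delta_j$. Then
$$|r(t,w)-r(t',w')|\lesssim|x_j\theta_j^*|w^2+|x_j\Delta_j|(|w|+|w'|).$$
Since $r(t',w')$ depends only on $x_{-j}$,
$$|\mathbb E[x_jr(t',w')]|\lesssim\|\mathbb E[x_j\mid x_{-j}]\|_{L^2}\|\Delta\|_2^2.$$
Hölder's inequality gives $|R_j(\Delta)|\lesssim\omega\|\Delta\|_2^2+\|\Delta\|_\infty\|\Delta\|_2$. Now apply (11).

(b) Since $b'''(0)=0$, we have $|r(t,w)|\lesssim(|t|+|w|)w^2$. Hence $|R_j(\Delta)|\lesssim(\|\theta^*\|_2+\|\Delta\|_2)\|\Delta\|_2^2$. Apply (11) again. $\square$

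## E Proof of Corollary 2

*Proof.* With $\alpha=2$, the last condition of Theorem 2(b) holds when $\lambda/\beta\le c$. By Lemma 1(a), it suffices that $n\ge C(s+\omega^2s^2)\Lambda$. By Lemma 1(b) with $\gamma=3\kappa\lambda$, it also suffices that $n\ge C(s^{3/2}+\|\theta^*\|_2^2s^2)\Lambda$.

The remaining conditions require $n\ge C(qs^{3/2}+s\Lambda)$. Since $q\le\Lambda$, this proves (a). Part (b) follows from Theorem 1(b) and Lemma 1(a) with $s=p$.

In the Gaussian example, $\theta^*=2\mu$ and $|\mathbb E[x_j\mid x_{-j}]|\le|\mu_j|$, so $\omega\le3/\sqrt s$. The component of $x$ orthogonal to $\mu$ is standard Gaussian and independent of $\langle x,\mu\rangle$. Therefore $H=h_1(I-\mu\mu^T)+h_2\mu\mu^T$ for absolute constants $h_1,h_2>0$. Since $|||\mu\mu^T|||_\infty=1$, taking $A=S=\operatorname{supp}(\mu)$ gives $\kappa\lesssim1$ and $\psi=1$. $\square$

## F Proof of Theorem 3

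### F.1 The regularized estimator

*Proof.* We construct a null feature that is uncorrelated with the active features overall, but correlated with them once the leverage of the sample is known.

Let $S=[s]$, $\theta^*=\mathbf 1_S$ and $e=\mathbf 1/\sqrt s\in\mathbb R^s$. Take independent uniform signs $\zeta,\chi$ and an independent $g\sim N(0,I_s-ee^T)$. Set
$$x_S=\zeta e+\sqrt2\,\mathbf 1\{\chi=-1\}\,g,\qquad x_{s+1}=\zeta\chi.$$
The other coordinates are independent standard Gaussians. Then $\Sigma=I$, and $x$ is sub-Gaussian with an absolute constant. The hypotheses imply $s\ge\Lambda$ and $n\ge C_0^4s\Lambda$.

**Identifying the solution.** Minimize
$$\mathcal L_n(\theta)+\lambda\sum_{j\le s}\theta_j+\lambda|\theta_{s+1}|$$
over $\mathcal M([s+1])$. W.h.p. the Gram matrix of these coordinates has spectrum in $[1/2,2]$. By (4), the minimizer has error $\|\Delta\|_2\le C\sqrt s\lambda<1$. Its first $s$ coordinates are therefore positive.

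Its residual vector has norm $O(\sqrt n)$ w.h.p. and is independent of the remaining columns. Their gradient coordinates are thus at most $C\sqrt{\Lambda/n}<\lambda$ in absolute value. Hence this point is the unique Lasso solution.

**Reducing to two variables.** Write $\Delta_S=ae+d$ with $d\perp e$, and put $t=\Delta_{s+1}$. Multiply observation $i$ by $\zeta_i$. This preserves the joint law of the Gaussian variables.

Let $n_+$ and $n_-$ count the samples with $\chi=1$ and $\chi=-1$. Only the second group involves $d$. Minimizing over $d$ applies to that group's residuals the projection $\Pi$ onto the orthogonal complement of a uniformly random $(s-1)$-dimensional subspace of $\mathbb R^{n_-}$. Up to a constant, the remaining objective is
$$\frac{A_+}2(a+t)^2+\frac{A_-}2(a-t)^2-N_+(a+t)-N_-(a-t)+\lambda\sqrt s\,a+\lambda|t|.$$
Here $A_+=n_+/n$ and $A_-=\|\Pi\mathbf 1\|_2^2/n$. Given the design, $N_\pm$ are centered Gaussians with variance at most $1/n$.

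Given $n_-$, the ratio $1-\|\Pi\mathbf 1\|_2^2/n_-$ has law $\mathrm{Beta}\big(\frac{s-1}2,\frac{n_--s+1}2\big)$. Binomial and chi-square tail bounds give, w.h.p.,
$$A_\pm\ge\tfrac13,\qquad A_+-A_-=\frac sn+O\big(\sqrt{\Lambda/n}\big),\qquad|N_\pm|\le\lambda.$$

For some $z\in[-1,1]$, stationarity reads
$$A_+(a+t)=N_+-\tfrac\lambda2(\sqrt s+z),\qquad A_-(a-t)=N_--\tfrac\lambda2(\sqrt s-z).$$
Solve for $t$, and use $4A_+A_-\le1$ and $s\Lambda\le n$:
$$t=\lambda\sqrt s\,\frac{A_+-A_-}{4A_+A_-}+O(\lambda)\ge\frac{\lambda s^{3/2}}n-C\lambda.$$
This proves (a) when $C_0\ge2C$. $\square$

### F.2 The unregularized estimator

*Proof.* We use two groups with opposite third derivatives and different noise levels.

Let $e=\mathbf 1/\sqrt{p-1}\in\mathbb R^{p-1}$. Take a uniform sign $\zeta$ and an independent $g\sim N(0,I_{p-1}-ee^T)$. Set
$$x=(1,\ \zeta e+g),\qquad\theta^*=\tfrac\pi2(1,-e),\qquad b(t)=t^2-\sin t.$$
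Given $x$, let $\varepsilon$ be uniform on $\{\pm2\}$ if $\zeta=1$, and on $\{\pm1\}$ otherwise. Then $\mathbb Exx^T=I$, $1\le b''\le3$, $H=2I$, and
$$b'(\langle x,\theta^*\rangle+w)-b'(\langle x,\theta^*\rangle)=\phi_\zeta(w):=2w+\zeta(1-\cos w).$$

**Separability.** Write $\Delta=(a,he+d)$ with $d\perp e$. The first coordinate of $R(\Delta)$ is $\exp(-\|d\|_2^2/2)\sin a\sin h$. By Gaussian integration by parts, the remaining block is
$$e\,\mathbb E[1-\cos\langle x,\Delta\rangle]+d\,\exp(-\|d\|_2^2/2)\cos a\sin h.$$
We have $|h|\le\sqrt p\|\Delta\|_\infty$, $\|d\|_\infty\le2\|\Delta\|_\infty$ and $\mathbb E[1-\cos\langle x,\Delta\rangle]\le p\|\Delta\|_\infty^2/2$. Therefore $\|R(\Delta)\|_\infty\lesssim\sqrt p\|\Delta\|_\infty^2$.

**Leaving one sample out.** Put $\delta=\sqrt{p/n}$ and $\epsilon_n=\sqrt{p\Lambda}/n$. Let $\Omega$ be the event that $P_n[xx^T]$ has spectrum in $[1/2,2]$.

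The fitted residuals $r_i=y_i-b'(\langle x_i,\hat\theta\rangle)$ sum to zero, because the model has an intercept. Exchangeability gives
$$\mathbb E[r_n\mathbf 1_\Omega]=0.\tag{12}$$
On $\Omega$, strong convexity gives $\|\hat\theta-\theta^*\|_2\lesssim\|W\|_2\lesssim1$, and hence $|r_n|\lesssim\sqrt n$.

Let $\theta'=\theta^*+\Delta'$ minimize the loss with the last summand removed. Let $H'$ be the Hessian of that loss at $\theta'$. There is a w.h.p. event $\Omega'$, determined by the first $n-1$ samples, on which:

- their Gram matrix, normalized by $n$, has spectrum in $[2/3,3/2]$;
- $\|\Delta'\|_2\lesssim\delta$;
- $\max_{i<n}\|x_i\|_2\lesssim\sqrt p$.

On $\Omega'$, we have $\tau:=\operatorname{tr}(H'^{-1})/n\asymp\delta^2$.

Put $u=\langle x_n,\Delta'\rangle$. Independence of $x_n$ and Gaussian concentration for linear and quadratic forms give, w.h.p.,
$$|u|\le1,\qquad\|x_n\|_2\lesssim\sqrt p,\qquad\max_{i<n}\frac{|x_i^TH'^{-1}x_n|}n\lesssim\epsilon_n,\qquad\Big|\frac{x_n^TH'^{-1}x_n}n-\tau\Big|\lesssim\epsilon_n.$$

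Let $\rho_\zeta(u,\varepsilon)$ be the unique solution of
$$\rho=\varepsilon-\phi_\zeta(u+\tau\rho).$$
Since $1\le\phi_\zeta'\le3$, it satisfies $|\rho|\le|\varepsilon|+3|u|$ and $|\partial_u\rho|\le3$. Write $\rho_n=\rho_{\zeta_n}(u,\varepsilon_n)$, and consider $\theta''=\theta'+H'^{-1}x_n\rho_n/n$.

At $\theta''$, the first $n-1$ samples contribute $x_n\rho_n/n$ to the gradient, and the last sample contributes $-x_n\rho_n/n$. By the preceding bounds, each contribution has an error of $\ell_2$ norm $O(\epsilon_n\sqrt p/n)$. Strong convexity gives $\|\hat\theta-\theta''\|_2\lesssim\epsilon_n\sqrt p/n$. Thus, w.h.p.,
$$|r_n-\rho_n|\lesssim\epsilon_n,\qquad\|\hat\theta-\theta'\|_2\lesssim\epsilon_n.\tag{13}$$
The variable $\rho_n\mathbf 1_{\Omega'}$ has bounded second moment. So (12), (13) and the bound on $r_n\mathbf 1_\Omega$ imply
$$|\mathbb E[\rho_n\mathbf 1_{\Omega'}]|\lesssim\epsilon_n.\tag{14}$$

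**The intercept.** Condition on the first $n-1$ samples in $\Omega'$, and write $\Delta'=(a',he+d)$. Let $Q(a,\sigma)$ be the mean of
$$\rho_\zeta(a+\zeta h+\langle g,d\rangle,\varepsilon)$$
when the noise magnitude is $\sigma$ for $\zeta=1$ and $1$ for $\zeta=-1$. The conditional mean of $\rho_n$ is then $Q(a',2)$.

The symmetry $\rho_{-\zeta}(-u,-\varepsilon)=-\rho_\zeta(u,\varepsilon)$ gives $Q(0,1)=0$. Implicit differentiation gives
$$\partial_\varepsilon^2\rho_1=-\frac{\tau^2\cos(u+\tau\rho_1)}{\big(1+\tau\phi_1'(u+\tau\rho_1)\big)^3}.$$
For $u=h+\langle g,d\rangle$ and $|\varepsilon|\le2$, we have $\mathbb E_g|u+\tau\rho_1|\lesssim\delta$. Hence $\mathbb E_g\partial_\varepsilon^2\rho_1\le-\tau^2/2$ when $C_0$ is large. Raising the noise magnitude from $1$ to $2$ in the group $\zeta=1$ therefore gives $Q(0,2)\le-3\tau^2/8$. It follows that
$$Q(a',2)\le3|a'|-\tfrac38\tau^2.$$

Taking expectations and using (14), we obtain $\mathbb E[|a'|\mathbf 1_{\Omega'}]\ge c\delta^4-C\epsilon_n$. On $\Omega'$ we have $|a'|\le1$. By (13), $a'$ is w.h.p. within $C\epsilon_n$ of the first coordinate of $\hat\theta-\theta^*$. This proves (b). $\square$
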